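# Convergent expansions for invariant states of linear quantum stochastic systems with Weyl perturbations of the Hamiltonian and coupling operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an open quantum harmonic oscillator with a Hurwitz dynamics matrix, whose Hamiltonian and coupling operators receive Weyl variations proportional to a parameter $\epsilon$. Vladimirov, Petersen and James computed a formal first-order correction to its invariant state. Assuming that the strength functions of the variations have a finite exponential moment, we prove that for small $\epsilon$ there is a unique invariant state. It is the sum of a power series which converges in trace norm and has their correction as its linear term. The sum continues meromorphically, without real poles, to an explicit disc. The disc is the whole complex plane if the coupling is unperturbed or if the strength functions are densities on the full frequency space. For real $\epsilon$ in the disc the continuation is an invariant state, and outside a discrete set of $\epsilon$ it attracts all states. The decay condition is optimal among monotone radial weights: every weaker weight admits a divergent series. For small variations of the Hamiltonian alone, boundedness suffices for convergence.

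**Keywords:** open quantum harmonic oscillator, invariant state, Weyl quantization, perturbation series, meromorphic continuation.

**MSC codes.** Primary: 81S22, 81S25, 81Q15; secondary: 81S30, 47A55, 47D06.

## 1. Introduction

A quantum state can be prepared by coupling a system to external fields and waiting until it relaxes. For an open quantum harmonic oscillator (OQHO), the Hamiltonian is quadratic and the coupling is linear. The Hudson–Parthasarathy equation [10] is then linear, and stability of its dynamics matrix yields a unique Gaussian invariant state. Nonlinearities in the energy operators remove this solvability, and the invariant state is then usually approximated by a perturbation series.

Vladimirov, Petersen and James [23] modelled such nonlinearities by Weyl quantizations of functions with integrable Fourier transforms, called strength functions. Their main result, [23, Theorem 2], is a formula for the long-time limit of the first-order correction to the quasi-characteristic function (QCF). It followed work on mean square stability [20] and on formal series for linear coupling [22]. That analysis is infinitesimal. It does not establish that the perturbed system has an invariant state, or that the correction is a derivative of such a state.

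The closest rigorous results known to us keep the coupling linear. For the quantum Fokker–Planck equation, Arnold, Fagnola and Neumann [1] studied steady states under large subquadratic perturbations of the potential. Arnold et al. [2] treated small perturbations with many bounded derivatives by a fixed-point iteration. They obtained exponential relaxation in Hilbert–Schmidt norm, and trace-norm relaxation without a rate. Gondolf, Möbus and Rouzé [8] proved bounds linear in $\epsilon$ for Gaussian perturbations of the quantum Ornstein–Uhlenbeck semigroup. Convergence of perturbation series has been studied for finite-level systems [13, 14] and for an anharmonic oscillator in a Hamiltonian heat bath [15, 16]. Mixing is also known for certain Gibbs samplers, whose invariant state is prescribed [3].

Two obstacles arise in the setting of [23]. A bounded variation of the coupling perturbs the generator by an unbounded operator. Also, a stable irreducible Gaussian generator has no spectral gap on the trace class, as shown by Fagnola and Li [7].

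The present paper gives three results, all for a Hurwitz nominal dynamics matrix.

- Theorem 1 allows variations of both energy operators, with strength functions having an exponential moment. The full series converges in trace norm for small $\epsilon$. It also determines an invariant state for all real $|\epsilon|<\epsilon_\infty$, which is unique outside a discrete set. The threshold $\epsilon_\infty$ is explicit, and it is infinite if the coupling is unperturbed or the strength functions are densities on the full frequency space.
- Theorem 2 gives convergence and exponential trace-norm relaxation of finite-energy states for any small bounded variation of the Hamiltonian alone. No smoothness is required.
- Theorem 3 shows that the exponential moment in Theorem 1 cannot be replaced by a weaker monotone radial weight.

Theorem 1 needs more decay than the integrability assumed in [23, Theorem 2]. Some strengthening is unavoidable, because integrability alone does not ensure that an invariant state exists (Example 3). The Gaussian decay assumed in [23, Section 7] is more than enough.

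Our main tool is Ovsyannikov's method of scales of Banach spaces [17], applied to holomorphic trace-class-valued functions. The nominal dynamics enlarges their domain of holomorphy, and this compensates for the unbounded perturbation.

Section 2 fixes the model. Sections 3 and 4 introduce the spaces and estimate the nominal dynamics, and Section 5 constructs the perturbed dynamics. Sections 6, 7 and 8 prove the three theorems. Section 9 gives examples, and Section 10 concludes.

## 2. Perturbed oscillators and their formal corrections

We follow the notation of [23]. The system variables $X=(X_j)_{1\le j\le n}$ are linear combinations of positions and momenta on $\mathcal H=L^2(\mathbb R^{n/2})$, with $[X,X^{\rm T}]=2i\Theta$ and $\det\Theta\ne0$. The Weyl operators $\mathcal W_u=e^{iu^{\rm T}X}$ satisfy
$$\mathcal W_u\mathcal W_v=e^{-iu^{\rm T}\Theta v}\mathcal W_{u+v}.\tag{1}$$
Let $\mathfrak T$ be the trace class, with norm $\|\cdot\|_1$. A state is a density operator. The QCF $\Phi_\xi(u)=\operatorname{Tr}(\xi\mathcal W_u)$ determines $\xi\in\mathfrak T$.

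The $m$ input fields $W$ are in the vacuum state and have Ito matrix $\Omega=I_m+iJ$, where $J=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]\otimes I_{m/2}$. The energy operators are
$$h_0^\epsilon=\tfrac12X^{\rm T}RX+\epsilon\tilde h_0,\qquad h^\epsilon=h+\epsilon\tilde h,\qquad h=MX,$$
with $R$ real symmetric and $M\in\mathbb R^{m\times n}$. The Weyl variations are
$$\tilde h_0=\int_{\mathbb R^d}\Psi(w)\mathcal W_{S^{\rm T}w}\,dw,\qquad \tilde h=\int_{\mathbb R^d}\Upsilon(w)\mathcal W_{S^{\rm T}w}\,dw .$$
Here $S$ consists of $d\le n$ rows of a permutation matrix. The strength functions $\Psi:\mathbb R^d\to\mathbb C$ and $\Upsilon:\mathbb R^d\to\mathbb C^m$ are integrable and Hermitian, meaning that $\Psi(-w)=\overline{\Psi(w)}$ and likewise for $\Upsilon$.

In the Schrödinger picture, the generator is
$$\mathcal G_\epsilon\xi=-i[h_0^\epsilon,\xi]+\sum_{j,k=1}^m\Omega_{jk}\big(h_k^\epsilon\xi h_j^\epsilon-\tfrac12\{h_j^\epsilon h_k^\epsilon,\xi\}\big)=(\mathcal G_0+\epsilon\mathcal P_1+\epsilon^2\mathcal P_2)\xi .$$
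This is a Lindblad generator with jump operators $L_k=h_k^\epsilon+ih^\epsilon_{k+m/2}$, $1\le k\le m/2$. The term $\mathcal P_2$ involves only the bounded operators $\tilde h_k$, whereas
$$\mathcal P_1\xi=-i[\tilde h_0,\xi]+\sum_{j,k=1}^m\Omega_{jk}\big(\tilde h_k\xi h_j+h_k\xi\tilde h_j-\tfrac12\{h_j\tilde h_k+\tilde h_jh_k,\xi\}\big).\tag{2}$$

The nominal matrices $A=2\Theta(R+M^{\rm T}JM)$ and $B=2\Theta M^{\rm T}$ satisfy
$$A\Theta+\Theta A^{\rm T}+BJB^{\rm T}=0.\tag{3}$$
**Throughout, $A$ is Hurwitz.** Put $\Sigma(t)=\int_0^te^{\sigma A}BB^{\rm T}e^{\sigma A^{\rm T}}d\sigma$ and $P=\Sigma(\infty)$. The nominal semigroup $T_t$ is given by
$$\Phi_{T_t\xi}(u)=\Phi_\xi(e^{tA^{\rm T}}u)\,e^{-\frac12u^{\rm T}\Sigma(t)u}.\tag{4}$$
Its invariant state $\rho_*$ has the QCF $\Phi_*(u)=e^{-\frac12u^{\rm T}Pu}$.

By [23, Theorem 1 and Lemmas 1, 2], the operators $\mathcal G_0,\mathcal P_1,\mathcal P_2$ act on QCFs as
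$$\begin{aligned}
\mathfrak A\varphi(u)&=u^{\rm T}A\varphi'(u)-\tfrac12|B^{\rm T}u|^2\varphi(u),\\
\mathfrak B\varphi(u)&=2\int\Big(\big(i\Upsilon(w)^{\rm T}K(u,v)M\Theta u-\sin(u^{\rm T}\Theta v)\Psi(w)\big)\varphi(u+v)\\
&\qquad\quad+i\sin(u^{\rm T}\Theta v)\Upsilon(w)^{\rm T}\big(M\Theta(u+v)\varphi(u+v)+JM\varphi'(u+v)\big)\Big)dw,\\
\mathfrak C\varphi(u)&=-2\iint\sin(u^{\rm T}\Theta v)\Upsilon(w)^{\rm T}K(u+v,-v')\Upsilon(w')\varphi(u+v+v')\,dw\,dw' .
\end{aligned}$$
Here $v=S^{\rm T}w$, $v'=S^{\rm T}w'$ and $K(u,v)=\sin(u^{\rm T}\Theta v)I_m+\cos(u^{\rm T}\Theta v)J$. All three functions vanish at $u=0$.

The formal series $\sum_r\epsilon^r\Phi^{[r]}$ for the invariant QCF is defined by $\Phi^{[-1]}=0$, $\Phi^{[0]}=\Phi_*$ and
$$\Phi^{[r]}=\mathfrak R\big(\mathfrak B\Phi^{[r-1]}+\mathfrak C\Phi^{[r-2]}\big),\qquad \mathfrak R\varphi(u):=\int_0^\infty\varphi(e^{tA^{\rm T}}u)e^{-\frac12u^{\rm T}\Sigma(t)u}dt .\tag{5}$$
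The function $\Phi^{[1]}=\mathfrak R\mathfrak B\Phi_*$ is the correction evaluated in [23, Theorem 2].

## 3. A scale of spaces of analytic states

Fix $\lambda>0$ and a real symmetric matrix $\Gamma\succcurlyeq I_n$ with $A\Gamma+\Gamma A^{\rm T}+2\lambda\Gamma\preccurlyeq0$. For $u\in\mathbb C^n$, write $\|u\|_\Gamma=|\sqrt\Gamma u|$ and $u_t=e^{tA^{\rm T}}u$. Then $\|u_t\|_\Gamma\le e^{-\lambda t}\|u\|_\Gamma$.

Fix also $\theta>0$, and put
$$|\!|\!|k|\!|\!|=\int_{\mathbb R^d}|k(w)|e^{\theta|w|}dw,\qquad \kappa=|\!|\!|\Psi|\!|\!|+|\!|\!|\Upsilon|\!|\!|,\qquad \delta=\frac{\theta}{2\|\Theta\|}.$$
Unless stated otherwise, $C$ denotes constants depending only on the nominal oscillator and on $\lambda,\Gamma,\theta$.

Let $\mathbb B_s=\{u\in\mathbb C^n:\|u\|_\Gamma<s\}$. Define $\mathfrak X_s$ as the space of $\xi\in\mathfrak T$ for which
$$Z_\xi(u,v)=\mathcal W_u\,\xi\,\mathcal W_v$$
extends from real arguments to a bounded holomorphic $\mathfrak T$-valued function on $\mathbb B_s\times\mathbb B_s$. It is a Banach space with the norm $\|\xi\|_{(s)}=\sup\|Z_\xi\|_1\ge\|\xi\|_1$. It contains $|\varphi\rangle\langle\psi|$ for all Hermite functions $\varphi,\psi$, so it is dense in $\mathfrak T$. Products with unbounded operators will be identified with their bounded extensions.

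**Lemma 1.** *Suppose $0<s<s'\le\delta$.*

*(a) For $a\in\mathbb R^n$, left and right multiplication by $a^{\rm T}X$ map $\mathfrak X_{s'}$ to $\mathfrak X_s$ with norm at most $\|a\|_\Gamma/(s'-s)+\delta|\Theta a|$.*

*(b) Left and right multiplication by $E=\int k(w)\mathcal W_{S^{\rm T}w}dw$ have norm at most $|\!|\!|k|\!|\!|$ on $\mathfrak X_{s'}$.*

*(c) Closed balls of $\mathfrak X_{s'}$ are compact in $\mathfrak T$, and on them convergence in $\mathfrak T$ implies convergence in $\mathfrak X_s$. In particular, $\mathfrak X_{s'}$ embeds compactly in $\mathfrak X_s$.*

*Proof.* We treat left multiplication, the other case being symmetric.

(a) The map $\tau\mapsto\mathcal W_{\tau a}\xi$ is norm differentiable at $0$, so $\xi$ takes values in the domain of $a^{\rm T}X$. Differentiating (1) gives
$$Z_{a^{\rm T}X\xi}=-ia^{\rm T}\partial_uZ_\xi-(u^{\rm T}\Theta a)Z_\xi .\tag{6}$$
The bound follows from Cauchy's inequality.

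(b) By (1), $Z_{E\xi}(u,v)=\int k(w)e^{-2iu^{\rm T}\Theta S^{\rm T}w}\mathcal W_{S^{\rm T}w}Z_\xi(u,v)\,dw$. The exponent has modulus at most $\theta|w|$ for $u\in\mathbb B_\delta$.

(c) The operator $N=1+X^{\rm T}X$ has a compact inverse. By (a), $N\xi N$ is bounded in $\mathfrak T$ when $\xi$ ranges over a ball of $\mathfrak X_{s'}$. Hence the ball is relatively compact in $\mathfrak T$.

Let a sequence $\xi_k$ in the ball converge in $\mathfrak T$. We claim that $Z_{\xi_k}$ is uniformly Cauchy on compact subsets of $\mathbb B_{s'}\times\mathbb B_{s'}$. Otherwise, apply suitable unit functionals to differences $Z_{\xi_k}-Z_{\xi_l}$ with $k,l\to\infty$. This gives bounded scalar holomorphic functions which tend to zero at real points but not locally uniformly, contradicting Montel's theorem and the identity theorem. The claim shows that the limit lies in the ball and that convergence holds in $\mathfrak X_s$. $\square$

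Thus elements of $\mathfrak X_s$ are Schwartz operators [12]. If $\kappa<\infty$, then $\mathcal G_0,\mathcal P_1,\mathcal P_2$ map $\mathfrak X_{s'}$ boundedly to $\mathfrak X_s$, and they are trace-norm continuous on balls. Since balls are convex and closed in $\mathfrak T$, bounds in these spaces pass to Bochner integrals in $\mathfrak T$.

## 4. Smoothing properties of the nominal dynamics

The first lemma is a standard controllability estimate (compare [19]).

**Lemma 2.** *The matrix $\Sigma(t)$ is positive definite for $t>0$. For $0<t\le1$,*
$$\|\Sigma(t)^{-1/2}B\|\le Ct^{-1/2},\qquad\|\Sigma(t)^{-1/2}\|\le Ct^{-n}.$$

*Proof.* By (3), $P+i\Theta=\int_0^\infty e^{tA}B\Omega B^{\rm T}e^{tA^{\rm T}}dt\succcurlyeq0$. A real null vector of $P$ is therefore a null vector of $\Theta$. Hence $P\succ0$, and $(A,B)$ is controllable.

For $y\in\mathbb R^n$ and a column $b$ of $B$, the function $f(\sigma)=y^{\rm T}e^{\sigma tA}b$ solves the linear equation of order $n$ whose characteristic polynomial is that of $tA$. On solutions of this equation, $\int_0^1f^2$ is a positive definite quadratic form of the Cauchy data at $0$. The form depends continuously on $t\in[0,1]$. Therefore
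$$\sum_{j=0}^{n-1}t^{2j}|y^{\rm T}A^jB|^2\le Ct^{-1}y^{\rm T}\Sigma(t)y .$$
The term $j=0$ gives the first bound, and the Kalman rank condition gives the second. $\square$

We next represent $T_t$ through the fields. For real $f\in L^2([0,t],\mathbb R^m)$, let $\mathbb W(f)=\exp(i\int_0^tf^{\rm T}dW)$, so that
$$\mathbb W(f)\mathbb W(g)=e^{-i\int f^{\rm T}Jg}\,\mathbb W(f+g).$$
Let $\nu$ be the vacuum vector and $\upsilon=|\nu\rangle\langle\nu|$. The vector $\mathbb W(f)\nu$ is $e^{-\frac12\int f^{\rm T}f}$ times an exponential vector whose argument is linear in $f$. It therefore extends to an entire function of complex $f$, with norm at most $e^{2\|f\|^2}$. For real $f$, one has $\|\mathbb W(f)\nu-\nu\|\le\|f\|$.

Put $f_u(\sigma)=B^{\rm T}e^{(t-\sigma)A^{\rm T}}u$, so that $\|f_u\|^2=u^*\Sigma(t)u$. By (3), the operators $\mathcal W_{u_t}\otimes\mathbb W(f_u)$ satisfy (1). By the Stone–von Neumann theorem, they are the images of $\mathcal W_u$ under a normal unital $*$-homomorphism. Its predual $\pi_t$ is a trace-norm contraction. Comparing QCFs gives $T_t\xi=\pi_t(\xi\otimes\upsilon)$, and multiplicativity then gives
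$$Z_{T_t\xi}(u,v)=\pi_t\big(Z_\xi(u_t,v_t)\otimes\mathbb W(f_u)\upsilon\mathbb W(f_v)\big).\tag{7}$$

Related commutator estimates in Hilbert–Schmidt norm were obtained by Fagnola and Girotti [6].

**Lemma 3.** *For $0<s\le\delta$, $t>0$ and $0<\tau\le1$,*
$$\|T_t\xi\|_{(s)}\le e^{C\min(t,1)}\|\xi\|_{(se^{-\lambda t})},\tag{8}$$
$$\|[h_j,T_\tau\xi]\|_{(s)}\le C\tau^{-1/2}\|\xi\|_{(se^{-\lambda\tau})},\qquad 1\le j\le m,\tag{9}$$
$$\|[\mathcal W_w,T_\tau\xi]\|_1\le C\tau^{-n}|w|\,\|\xi\|_1,\qquad w\in\mathbb R^n.\tag{10}$$
*Moreover, $T_t$ is strongly continuous on $\mathfrak T$, $\rho_*\in\mathfrak X_\delta$, and $T_t\xi\to(\operatorname{Tr}\xi)\rho_*$ in $\mathfrak T$ as $t\to\infty$.*

*Proof.* The right-hand side of (7) is holomorphic in $(u,v)$, and $\|\Sigma(t)\|\le C\min(t,1)$. This proves (8).

For real $w$, put $g(\sigma)=J^{-1}B^{\rm T}e^{(t-\sigma)A^{\rm T}}\Sigma(t)^{-1}\Theta w$. Then $\int f_u^{\rm T}Jg=u^{\rm T}\Theta w$ and $\|g\|=|\Sigma(t)^{-1/2}\Theta w|$. For real $z$, we have
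$$\mathcal W_{zw}T_t(\xi)\mathcal W_{-zw}=\pi_t\big(\xi\otimes\mathbb W(zg)\upsilon\mathbb W(-zg)\big),$$
because both sides have the QCF $e^{-2izu^{\rm T}\Theta w}\Phi_{T_t\xi}(u)$. Taking $z=1$ and using Lemma 2 gives (10).

Now multiply this identity by $\mathcal W_u$ on the left and $\mathcal W_v$ on the right. The result is (7) with the field factor replaced by
$$e^{-iz\int(f_u^{\rm T}Jg-g^{\rm T}Jf_v)}\,\mathbb W(f_u+zg)\,\upsilon\,\mathbb W(f_v-zg).$$
This factor is entire in $(u,v,z)$. Its trace norm is at most $C$ for $u,v\in\mathbb B_\delta$ and $|z|\le1/\|g\|$. Cauchy's inequality for the derivative at $z=0$ yields
$$\|[w^{\rm T}X,T_t\xi]\|_{(s)}\le C\|g\|\,\|\xi\|_{(se^{-\lambda t})}.$$
If $w^{\rm T}$ is a row of $M$, then $2\Theta w$ is a column of $B$. Hence (9) follows from Lemma 2.

For $\xi\in\mathfrak X_\delta$, the orbit $T_t\xi$ stays in a ball of $\mathfrak X_\delta$, which is compact in $\mathfrak T$. On this ball, pointwise convergence of QCFs implies convergence in $\mathfrak T$. The last assertions follow from (4) and density. $\square$

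Another comparison of QCFs gives, for $\xi\in\mathfrak X_s$,
$$T_t\xi-\xi=\int_0^t\mathcal G_0T_\sigma\xi\,d\sigma=\int_0^tT_\sigma\mathcal G_0\xi\,d\sigma .\tag{11}$$

## 5. Evolution of the perturbed quantum state

In this section and the next, $\kappa<\infty$. Put $\mathfrak X=\mathfrak X_{\delta/2}$, $t_0=\min(1,\lambda^{-1}\ln2)$, and
$$\epsilon_\infty=\begin{cases}+\infty&\text{if }\Upsilon=0\text{ or }d=n,\\[1mm] \dfrac{\theta\lambda}{128\,e\,m\,\|\Theta\|\,\|M\sqrt\Gamma\|\,|\!|\!|\Upsilon|\!|\!|}&\text{otherwise.}\end{cases}\tag{12}$$
This number does not depend on $\Psi$.

For complex $\epsilon$, write $\mathcal P=\epsilon\mathcal P_1+\epsilon^2\mathcal P_2$. Consider the Dyson series $\mathcal U_\epsilon(t)=\sum_{r\ge0}\mathcal I_r(t)$, where $\mathcal I_0(t)=T_t$ and
$$\mathcal I_r(t)\xi=\int_{\tau_j\ge0,\ \sum\tau_j\le t}T_{t-\sum\tau_j}\,\mathcal PT_{\tau_r}\cdots\mathcal PT_{\tau_1}\xi\;d\tau .\tag{13}$$
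For $\xi\in\mathfrak X$, the integrand is trace-norm continuous by Lemmas 1 and 3.

**Lemma 4.** *Suppose $|\epsilon|<\epsilon_\infty$. Then the Dyson series converges in operator norm on $\mathfrak X$, uniformly in $t\in(0,t_0]$. For each such $t$, the operator $\mathcal U_\epsilon(t)$ is compact, trace preserving and holomorphic in $\epsilon$. If $|\epsilon|\kappa\le1/C$, then*
$$\|\mathcal U_\epsilon(t_0)-T_{t_0}\|_{\mathfrak X\to\mathfrak X}\le C|\epsilon|\kappa .\tag{14}$$
*For $\xi\in\mathfrak X$, the curve $\xi(t)=\mathcal U_\epsilon(t)\xi$ is continuously differentiable in $\mathfrak T$ on $[0,t_0]$, and $\dot\xi=\mathcal G_\epsilon\xi$.*

*Proof.* Each summand of the sum in (2) has total weight $4$, and $\sum|\Omega_{jk}|=2m$. Lemma 1 and (8) therefore give, for $s<s'\le\delta$ and $0<\tau\le1$,
$$\|\mathcal PT_\tau\xi\|_{(s)}\le e^{C\tau}\Big(\frac a{\sqrt\tau}+\frac{|\epsilon|b}{s'-s}\Big)\|\xi\|_{(s'e^{-\lambda\tau})},\tag{15}$$
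where $a=C(|\epsilon|\kappa+|\epsilon|^2\kappa^2)$ and $b=8m\|M\sqrt\Gamma\|\,|\!|\!|\Upsilon|\!|\!|$.

If $d=n$, then (15) holds with any $b>0$, for a larger $a$ which is locally bounded in $\epsilon$. To see this, split $\Upsilon$ into a $C_c^\infty$ part and a part with small norm $|\!|\!|\cdot|\!|\!|$. The latter contributes a small $b$. Let $E$ be a Weyl integral over $\mathbb R^n$ with a $C_c^\infty$ strength function. Integration by parts, using (1) as in (6), shows that $h_jE$ and $Eh_j$ are integrals of the same kind. The remaining terms of (2) can be written as
$$E\eta h_j=Eh_j\eta-E[h_j,\eta],\qquad h_j\eta E=\eta h_jE+[h_j,\eta]E,\qquad\eta=T_\tau\xi .$$
By Lemma 1(b) and (9), all these terms contribute only to $a$.

We estimate (13) starting from the radius $\delta/2$. Each $T_\tau$ multiplies the radius by $e^{\lambda\tau}$, and at each $\mathcal P$ we divide it by $e^{\lambda t/(2r)}$. All radii stay in $[\delta/4,\delta]$, and the final one is $s_t=\frac\delta2e^{\lambda t/2}$. At each use of (15), $s'-s\ge\delta\lambda t/(8r)$.

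Put $\beta=8|\epsilon|b/(\delta\lambda)$. Insert the factor $\exp(r-\frac rt\sum\tau_j)\ge1$ and extend the integration to $\mathbb R_+^r$. This gives
$$\|\mathcal I_r(t)\|_{\mathfrak X\to\mathfrak X_{s_t}}\le Ce^r\Big(\int_0^\infty e^{-r\tau/t}\Big(\frac a{\sqrt\tau}+\frac{\beta r}t\Big)d\tau\Big)^r=C\Big(ea\sqrt{\frac{\pi t}r}+e\beta\Big)^r .$$
By (12), we have $e\beta<1$, after choosing $b$ small if $d=n$. The series thus converges uniformly in $t$ and locally uniformly in $\epsilon$. Its terms are polynomials in $\epsilon$, so the sum is holomorphic. Since $s_t>\delta/2$, Lemma 1(c) gives compactness. The original values of $a$ and $b$ give (14).

Finally, $\xi(t)$ is bounded in $\mathfrak X$ and continuous in $\mathfrak T$, and it satisfies $\xi(t)=T_t\xi+\int_0^tT_{t-\sigma}\mathcal P\xi(\sigma)d\sigma$. By (11) and Fubini's theorem, $\xi(t)=\xi+\int_0^t\mathcal G_\epsilon\xi(\sigma)d\sigma$. The integrand is continuous and traceless. $\square$

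We identify this evolution with the physical one through the minimal semigroup theorem [4, 5], in the following form. Let $G$ generate a contraction semigroup on $\mathcal H$, and let operators $L_k$ satisfy $2\operatorname{Re}\langle\psi,G\psi\rangle+\sum\|L_k\psi\|^2=0$ on its domain. Then there is a strongly continuous semigroup of completely positive contractions on $\mathfrak T$ whose generator extends
$$|\varphi\rangle\langle\psi|\mapsto|G\varphi\rangle\langle\psi|+|\varphi\rangle\langle G\psi|+\sum_k|L_k\varphi\rangle\langle L_k\psi|,\qquad\varphi,\psi\in\operatorname{dom}G .$$

**Lemma 5.** *Suppose $\epsilon$ is real and $|\epsilon|<\epsilon_\infty$. There is exactly one strongly continuous semigroup $T^\epsilon_t$ on $\mathfrak T$ whose generator agrees with $\mathcal G_\epsilon$ on the operators $|\varphi\rangle\langle\psi|$ with Schwartz vectors $\varphi,\psi$. It is completely positive and trace preserving. Its generator equals $\mathcal G_\epsilon$ on $\mathfrak X$, and $T_t^\epsilon=\mathcal U_\epsilon(t)$ on $\mathfrak X$ for $t\le t_0$.*

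*Proof.* Define $G_\pm=\pm ih_0^\epsilon-\frac12\sum L_k^\dagger L_k$ on the Schwartz space. These operators are dissipative and formally adjoint to each other. All iterated commutators of the Weyl variations with $X$ are bounded. Hence $G_\pm$ preserve the Schwartz space, and $G_\pm$ and $[N,G_\pm]$ are $N$-bounded.

We use a regularization in the manner of Nelson's commutator theorem [18, Section X.5]. Let $\psi\in\operatorname{dom}G_-^\dagger$, so that the distribution $G_+\psi$ belongs to $\mathcal H$. With $Y_\eta=(1+\eta N)^{-1}$,
$$G_+Y_\eta\psi=Y_\eta G_+\psi+\eta Y_\eta[N,G_+]Y_\eta\psi\longrightarrow G_+\psi\qquad(\eta\downarrow0),$$
because $\eta NY_\eta\psi\to0$. Since $G_+$ is dissipative on $\operatorname{dom}N$, the operator $G_-^\dagger$ is dissipative. By the Lumer–Phillips theorem, the closure of $G_-$ generates a contraction semigroup. The identity $\sum\|L_k\psi\|^2=-2\operatorname{Re}\langle\psi,G_-\psi\rangle$ extends the $L_k$ to its domain. The minimal semigroup therefore exists.

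Now take any semigroup with the stated generator property. The map $\zeta\mapsto\mathcal G_\epsilon(N^{-1}\zeta N^{-1})$ is bounded on $\mathfrak T$. By closedness, the generator equals $\mathcal G_\epsilon$ on $N^{-1}\mathfrak TN^{-1}\supset\mathfrak X$. The curve in Lemma 4 is then a classical solution of its Cauchy problem, so the semigroup equals $\mathcal U_\epsilon(t)$ on $\mathfrak X$ for $t\le t_0$. Density gives uniqueness and trace preservation. $\square$

## 6. Convergence and continuation of the invariant state expansion

**Theorem 1.** *Suppose $A$ is Hurwitz and $\kappa<\infty$ for some $\theta>0$. Then there is an $\mathfrak X$-valued function $\rho_\epsilon$, meromorphic in $\{|\epsilon|<\epsilon_\infty\}$ and without real poles, and a set $\mathcal E\subset(-\epsilon_\infty,\epsilon_\infty)$ with no accumulation point in this interval, such that the following hold.*

*(a) For every real $|\epsilon|<\epsilon_\infty$, $\rho_\epsilon$ is an invariant state of $T_t^\epsilon$. If $\epsilon\notin\mathcal E$, it is the only one, and $T^\epsilon_t\xi\to\rho_\epsilon$ in trace norm for every state $\xi$. In this case there are $C_\epsilon,\gamma_\epsilon>0$ such that all states $\xi\in\mathfrak X$ satisfy*
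$$\|T^\epsilon_t\xi-\rho_\epsilon\|_1\le C_\epsilon e^{-\gamma_\epsilon t}\|\xi\|_{(\delta/2)} .$$

*(b) If $C\kappa|\epsilon|<1$, then $\epsilon\notin\mathcal E$ and*
$$\rho_\epsilon=\sum_{r=0}^\infty\epsilon^r\rho^{[r]},\qquad\|\rho^{[r]}\|_{(\delta/2)}\le C(C\kappa)^r .$$
*The QCF of $\rho^{[r]}$ is the function $\Phi^{[r]}$ in (5).*

*(c) For every real $|\epsilon|<\epsilon_\infty$, the following limit holds in $\mathfrak X$:*
$$\rho_\epsilon=\rho_*+\lim_{\alpha\downarrow0}\sum_{r=1}^\infty r^{-\alpha r}\epsilon^r\rho^{[r]} .$$

*Proof.* Let $Q_\epsilon$ be the restriction of $\mathcal U_\epsilon(t_0)$ to the traceless elements of $\mathfrak X$. It is a holomorphic family of compact operators. For real $\epsilon$, its eigenvalues have modulus at most $1$, because $T^\epsilon_{t_0}$ is a trace-norm contraction. Let $\mathcal E$ be the set of real $\epsilon$ for which an eigenvalue has modulus $1$. The last assertion of Lemma 3 shows that $0\notin\mathcal E$.

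Fix a real $\epsilon'$, and choose a circle about $0$, of radius less than $1$, which avoids the spectrum of $Q_{\epsilon'}$. For $\epsilon$ near $\epsilon'$, the eigenvalues $z_j(\epsilon)$ outside this circle are those of a holomorphic finite matrix $Y(\epsilon)$ [11, Section VII.1.3]. For real $\epsilon$, the function
$$\det\big(I-Y(\epsilon)\otimes\overline{Y(\epsilon)}\big)=\prod_{j,k}\big(1-z_j(\epsilon)\overline{z_k(\epsilon)}\big)$$
is real analytic. Since all $|z_j|\le1$, it vanishes exactly on $\mathcal E$. Thus $\mathcal E$ is closed, and its set of accumulation points is both open and closed in $(-\epsilon_\infty,\epsilon_\infty)$. That set omits $0$, so it is empty.

By the analytic Fredholm theorem [21], if $Q_\epsilon$ is a holomorphic compact family on a connected domain and $I-Q_\epsilon$ is invertible at one point, then its inverse is meromorphic. We may therefore define
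$$\rho_\epsilon=\rho_*+(I-Q_\epsilon)^{-1}\big(\mathcal U_\epsilon(t_0)\rho_*-\rho_*\big).\tag{16}$$
Wherever the inverse exists, $\rho_\epsilon$ is a fixed point of $\mathcal U_\epsilon(t_0)$ with trace one.

(a) Let $\epsilon\notin\mathcal E$ be real. Then $\|Q_\epsilon^k\|$ decays geometrically. Hence $T^\epsilon_{kt_0}\xi\to\rho_\epsilon$ geometrically for $\xi\in\mathfrak X$ of trace one. By density, $T^\epsilon_{kt_0}\xi\to(\operatorname{Tr}\xi)\rho_\epsilon$ for every $\xi\in\mathfrak T$. It follows that $\rho_\epsilon$ is a state and is the only fixed point of $T^\epsilon_{t_0}$ in $\mathfrak T$ with trace one. Since $T_t^\epsilon\rho_\epsilon$ is another such point, $\rho_\epsilon$ is invariant. Contractivity extends the convergence and its rate to all times.

Every real $\epsilon'$ has a punctured real neighbourhood on which $\|\rho_\epsilon\|_1=1$. A pole at $\epsilon'$ is therefore impossible, since its leading coefficient would be a nonzero operator. At points of $\mathcal E$, the operator $\rho_\epsilon$ is an invariant state by continuity of $\rho_\epsilon$ and $\mathcal U_\epsilon(t)$ in $\epsilon$.

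(b) The resolvent of $Q_0$ is bounded on $|z|\ge1$. By (14), $z-Q_\epsilon$ has a uniformly bounded inverse for $|z|\ge1$ and $|\epsilon|\kappa\le1/C$. Thus this disc does not meet $\mathcal E$, and (16) is holomorphic and bounded by $C$ on it. Cauchy's inequalities give the coefficient bounds.

By Lemma 5, $\mathcal G_\epsilon\rho_\epsilon=0$ for small real $\epsilon$. With $\rho^{[-1]}=0$, comparison of powers gives, for $r\ge1$,
$$\mathcal G_0\rho^{[r]}=-\mathcal P_1\rho^{[r-1]}-\mathcal P_2\rho^{[r-2]},\qquad\operatorname{Tr}\rho^{[r]}=0 .$$
Apply (11) to $\rho^{[r]}$ and let $t\to\infty$. Since $T_t\rho^{[r]}\to0$,
$$\rho^{[r]}=\int_0^\infty T_t\big(\mathcal P_1\rho^{[r-1]}+\mathcal P_2\rho^{[r-2]}\big)dt .\tag{17}$$
Taking QCFs gives (5).

(c) Lindelöf's theorem [9, Sections 4.11, 8.10] states that $e_\alpha(z)=1+\sum_{r\ge1}r^{-\alpha r}z^r$ tends to $(1-z)^{-1}$ as $\alpha\downarrow0$, locally uniformly in $\mathbb C\setminus[1,\infty)$. Integrate $\rho_\zeta\,e_\alpha(\epsilon/\zeta)/(2\pi i\zeta)$ over the boundary of a thin convex neighbourhood of the segment from $0$ to $\epsilon$, chosen free of poles. The integral equals the regularized sum in (c). By Cauchy's formula, it tends to $\rho_\epsilon$. $\square$

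In particular, the correction of [23, Theorem 2] is the QCF of the trace-norm derivative of the invariant state, and the remainder is $O(\epsilon^2\kappa^2)$. By Lemma 1(a), the expansions of all mixed moments also converge. When $\epsilon_\infty=\infty$, part (c) recovers an invariant state at every real perturbation strength from the Gaussian recursion (5) alone.

## 7. Bounded variations of the Hamiltonian

Let $\tilde h=0$, and let $\tilde h_0=V$ be any bounded self-adjoint operator. This includes every integrable $\Psi$. Then $\mathcal P_1=-i[V,\cdot]$ is bounded on $\mathfrak T$. The semigroup $T_t^\epsilon$ is the corresponding bounded perturbation of $T_t$, and it consists of quantum channels by the Trotter formula.

Put $\alpha=1/(2n)$, and define
$$l(\xi)=\sup_{w\in\mathbb R^n\setminus\{0\}}\frac{\|(\mathcal W_w-I)\xi\|_1}{\|w\|_\Gamma^\alpha},\qquad\|\xi\|_{\mathfrak Y}=\|\xi\|_1+l(\xi)+l(\xi^\dagger).$$
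This norm is lower semicontinuous on $\mathfrak T$ and defines a dense Banach space $\mathfrak Y$. It contains every state with finite second moments, because such a state satisfies $\|(\mathcal W_w-I)\xi\|_1\le|w|\sqrt{\operatorname{Tr}(\xi X^{\rm T}X)}$.

**Theorem 2.** *Suppose $A$ is Hurwitz and only the Hamiltonian is perturbed, by a bounded self-adjoint $V$. If $\epsilon$ is real and $C\|V\||\epsilon|<1$, then there is a unique invariant state*
$$\rho_\epsilon=\sum_{r\ge0}\epsilon^r\rho^{[r]},\qquad\|\rho^{[r]}\|_{\mathfrak Y}\le C(C\|V\|)^r,$$
*with $\rho^{[0]}=\rho_*$ and the other coefficients given by (17). It attracts every state in trace norm. With $\gamma=\lambda/(8n)$, all states $\xi\in\mathfrak Y$ satisfy $\|T_t^\epsilon\xi-\rho_\epsilon\|_1\le Ce^{-\gamma t}\|\xi\|_{\mathfrak Y}$.*

*Proof.* By (7) with $v=0$,
$$\|(\mathcal W_w-I)T_t\xi\|_1\le\|(\mathcal W_{w_t}-I)\xi\|_1+\min(2,C|w|)\|\xi\|_1 .$$
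Hence
$$l(T_t\xi)\le e^{-\alpha\lambda t}l(\xi)+C\|\xi\|_1.\tag{18}$$

Let $\operatorname{Tr}\xi=0$, $\|\xi\|_{\mathfrak Y}\le1$, $t\ge1$ and $\eta=e^{-\lambda t}$. Choose a smooth, compactly supported probability density $\chi$, and put
$$\xi'=\int\mathcal W_{\eta w/2}\,\xi\,\mathcal W_{\eta w/2}\,\chi(w)dw .$$
Then $\|\xi-\xi'\|_1\le C\eta^\alpha$ and $\Phi_{\xi'}(u)=\int\Phi_\xi(u+\eta w)\chi(w)dw$. The function $\Phi_\xi$ is $\alpha$-Hölder and vanishes at $0$. Therefore $|\Phi_{\xi'}(u)|\le C(|u|+\eta)^\alpha$, and the derivatives of $\Phi_{\xi'}$ of order $k\ge1$ are $O(\eta^{\alpha-k})$.

We have $\|e^{tA}\|\le C\eta$ and $\Sigma(1)\preccurlyeq\Sigma(t)\preccurlyeq P$. By (4), every Schwartz seminorm of $\Phi_{T_t\xi'}$ is $O(\eta^\alpha)$. The inverse Weyl transform is continuous from Schwartz functions to $\mathfrak T$ [12]. Thus $\|T_t\xi\|_1\le Ce^{-\alpha\lambda t}$. Applying (18) to $T_{t/2}\xi$ and its adjoint gives
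$$\|T_t\xi\|_{\mathfrak Y}\le Ce^{-2\gamma t}\|\xi\|_{\mathfrak Y}\qquad(\operatorname{Tr}\xi=0,\ t\ge0).\tag{19}$$

Next, $l(\xi V)\le\|V\|l(\xi)$ and $l((V\xi)^\dagger)\le\|V\|l(\xi^\dagger)$. So each of $\xi V$ and $V\xi$ has one of the two seminorms under control. The nominal dynamics supplies the other. Indeed, (10) and the trivial bound $2\|\zeta\|_1$ for the commutator give
$$|l(T_\tau\zeta)-l((T_\tau\zeta)^\dagger)|\le C\tau^{-n\alpha}\|\zeta\|_1=C\tau^{-1/2}\|\zeta\|_1,\qquad0<\tau\le1 .$$
Combining this with (18), and with (19) for $t>1$, we obtain
$$\|T_t\mathcal P_1\xi\|_{\mathfrak Y}\le C\|V\|(1+t^{-1/2})e^{-2\gamma t}\|\xi\|_{\mathfrak Y}.\tag{20}$$

This proves the bounds on the coefficients (17). For small $|\epsilon|\|V\|$, their sum has trace one and satisfies $\rho_\epsilon-\rho_*=\epsilon\int_0^\infty T_t\mathcal P_1\rho_\epsilon\,dt$. Hence $\rho_\epsilon$ lies in the domain of the generator of $T_t$, which maps it to $-\epsilon\mathcal P_1\rho_\epsilon$. It is therefore fixed by $T^\epsilon_t$.

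For traceless $\xi\in\mathfrak Y$, use $\mathcal I_r(t)=\epsilon\int_0^tT_{t-\sigma}\mathcal P_1\mathcal I_{r-1}(\sigma)d\sigma$. By (19), (20) and induction,
$$\|\mathcal I_r(t)\xi\|_{\mathfrak Y}\le C(C|\epsilon|\|V\|)^re^{-\gamma t}\|\xi\|_{\mathfrak Y}.$$
Summation gives the decay estimate. Density then gives attraction of all states, and hence positivity and uniqueness of $\rho_\epsilon$. $\square$

## 8. Necessity of exponential decay

Consider weights $e^{\omega(|w|)}$ with $\omega:[0,\infty)\to[0,\infty)$ nondecreasing. If $\liminf_{\ell\to\infty}\omega(\ell)/\ell>0$, then Theorem 1 applies to all strength functions which are integrable with this weight. The next theorem covers every other $\omega$.

**Theorem 3.** *Suppose $\omega$ is nondecreasing and $\liminf_{\ell\to\infty}\omega(\ell)/\ell=0$. Then there are an OQHO with $A=-I_4$ and a Weyl variation with $d=4$, $\Psi=0$ and*
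$$\int|\Upsilon(w)|e^{\omega(|w|)+\sqrt{|w|}}dw<\infty,$$
*for which all coefficients (5) are Schwartz functions, but $\sum_r\epsilon^r\Phi^{[r]}(u_0)$ diverges for every $\epsilon\ne0$ at $u_0=(0,0,0,1)^{\rm T}$.*

*Proof.* Replace $\omega(\ell)$ by $\omega(\ell)+\sqrt\ell$, which preserves the hypotheses. Constants may now depend on $\omega$. Take
$$X=(q_1,q_2,p_1,p_2)^{\rm T},\qquad R=0,\qquad MX=(q_1,q_2,0,p_1,p_2,0)^{\rm T},\qquad S=I_4,$$
where $[q_j,p_k]=i\delta_{jk}$. Then $A=-I_4$, $BB^{\rm T}=I_4$ and $\Phi_*(u)=e^{-|u|^2/4}$.

*Step 1: a consequence of convergence.* Let $\mathfrak M$ be the real Banach space of Hermitian $\mathbb C^6$-valued measures with finite norm $\int e^{\omega(|w|)}|\Upsilon|(dw)$. Let $\mathfrak M_{\rm ac}$ be its closed subspace of absolutely continuous measures.

For $\Upsilon\in\mathfrak M$, the operators $\mathfrak B$ and $\mathfrak C$ map Schwartz functions continuously to Schwartz functions vanishing at $0$. The bounds involve only polynomial moments of $\Upsilon$. The operator $\mathfrak R$ maps such functions continuously to Schwartz functions, since each seminorm of its integrand is $O(e^{-t})$. Hence $\Phi^{[r]}(u_0)=F_r(\Upsilon,\dots,\Upsilon)$ for a bounded symmetric $r$-linear form $F_r$ on $\mathfrak M$.

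Suppose the series has a positive radius of convergence for every $\Upsilon\in\mathfrak M_{\rm ac}$. By Baire's theorem, there is $C$ such that $|F_r(\Upsilon,\dots,\Upsilon)|\le C^r$ for all $r\ge1$ on some closed ball of $\mathfrak M_{\rm ac}$, with centre $\Upsilon_0$ and radius $\varrho$. Use the polarization identity
$$2^rr!\,F_r(\Upsilon_1,\dots,\Upsilon_r)=\sum_{\sigma\in\{\pm1\}^r}\sigma_1\cdots\sigma_r\,F_r(\Upsilon^\sigma,\dots,\Upsilon^\sigma),\qquad\Upsilon^\sigma=\Upsilon_0+\sum_j\sigma_j\Upsilon_j,$$
with $\|\Upsilon_j\|=\varrho/r$. It shows that $F_r$ has norm at most $(eC/\varrho)^r$ on $\mathfrak M_{\rm ac}$.

Now consider the variation whose only nonzero components are
$$\tilde h_3=\epsilon_1\cos(bp_1),\qquad\tilde h_6=-\epsilon_1\sin(bp_1),\qquad\tilde h_4=\epsilon_2\sin q_2 .$$
Its strength is a sum of point masses. Let $\beta_r$ be the coefficient of $\epsilon_1^2\epsilon_2^r$ in $\Phi^{[r+2]}/\Phi_*$. Mollify the point masses by even probability densities whose supports shrink to $0$. The values of $F_{r+2}$ converge, because the integrands of $\mathfrak B\varphi$ and $\mathfrak C\varphi$ depend continuously on $w,w'$ in the Schwartz topology. The norm bound therefore gives
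$$\max_{|b|\le\ell}|\beta_r(u_0)|\le C^re^{2\omega(\ell+1)},\qquad r\ge1,\ \ell\ge1 .\tag{21}$$

*Step 2: the leading coefficient in $b$.* The perturbed jump operators are $q_1+i(p_1+\epsilon_2\sin q_2)$, $q_2+ip_2$ and $\epsilon_1e^{-ibp_1}$. On the subspace $u=(x,y,0,z)^{\rm T}$, the recursion (5) closes, with
$$\mathfrak B=\epsilon_2(\partial_x+x)D,\qquad\mathfrak C=-\tfrac12\epsilon_2^2D^2+\epsilon_1^2(e^{ibx}-1),$$
$$D\varphi(x,y,z)=\sin(z/2)\big(\varphi(x,y+1,z)+\varphi(x,y-1,z)\big).$$
Conjugation by $\Phi_*$ turns $\partial_x+x$ into $\partial_x+x/2$, turns $\mathfrak R$ into $\varphi\mapsto\int_0^\infty\varphi(e^{-t}u)dt$, and turns $D$ into
$$\hat D\varphi=e^{-1/4}\sin(z/2)\big(e^{-y/2}\varphi(x,y+1,z)+e^{y/2}\varphi(x,y-1,z)\big).$$
Let $\alpha_r$ be the coefficient of $\epsilon_2^r$ in $\Phi^{[r]}/\Phi_*$. It does not depend on $b$, and $\alpha_0=1$. With $\beta_{-1}=\beta_{-2}=0$,
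$$\beta_r(u)=\int_0^\infty\Big((\partial_x+\tfrac x2)\hat D\beta_{r-1}-\tfrac12\hat D^2\beta_{r-2}+(e^{ibx}-1)\alpha_r\Big)(e^{-t}u)\,dt .$$

By induction on $r$, the derivative $\partial_x^j\beta_r|_{x=0}$ is a polynomial in $b$ of degree at most $r+j$. Write its coefficient of $b^{r+j}$ as $i^{r+j}c_{r,j}(y,z)$. For $r\ge1$, only the term $\partial_x\hat D\beta_{r-1}$ contributes to this coefficient. Thus
$$c_{0,j}=\frac1j\quad(j\ge1),\qquad c_{r,j}(y,z)=\int_0^\infty e^{-jt}(\hat Dc_{r-1,j+1})(e^{-t}y,e^{-t}z)\,dt .$$
On the strip $0\le z\le1$, the operator $\hat D$ preserves positivity, and $\hat Dz^k\ge z^{k+1}/2$. Induction on $k$ gives
$$c_{k,r-k}\ge(z/2)^kr^{-k-1},\qquad0\le k\le r .$$
So $\beta_r(u_0)$ has degree $r$ in $b$, and its leading coefficient has modulus at least $(2r)^{-r}/r$.

*Step 3: contradiction.* By Chebyshev's theorem, a monic polynomial of degree $r$ has maximum modulus at least $2^{1-r}\ell^r$ on $[-\ell,\ell]$. Together with (21), this gives
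$$\frac1r\Big(\frac\ell{4r}\Big)^r\le C^re^{2\omega(\ell+1)} .$$
Taking $r=\lceil\omega(\ell+1)\rceil$ yields $\ell\le C(1+\omega(\ell+1))$ for all $\ell\ge1$. This contradicts the assumption on $\omega$. $\square$

## 9. Examples of loss of uniqueness and existence

The following one-mode examples have $X=(q,p)^{\rm T}$, $[q,p]=i$ and $\Psi=0$.

**Example 1 (the set $\mathcal E$ can be nonempty).** Take $R=0$, $M=I_2$ and $\tilde h_1+i\tilde h_2=-\sqrt2\,|0\rangle\langle1|$ in the number basis. Here $d=n=2$, and $\Upsilon$ is a polynomial times a Gaussian, so $\epsilon_\infty=\infty$. At $\epsilon=1$, the jump operator annihilates both $|0\rangle$ and $|1\rangle$. There are thus several invariant states, and $1\in\mathcal E$. $\blacktriangle$

**Example 2 (a finite threshold is needed when $d<n$).** For $0<\eta<1$, take $M=I_2$ and the nominal Hamiltonian $\frac12(\eta-1)(qp+pq)$. Then $A=\operatorname{diag}(\eta-2,-\eta)$, so we may choose $\Gamma=I_2$ and $\lambda=\eta$. Let $\tilde h_2=0$ and $\tilde h_1=k(q)=-qe^{-q^2/2}$. With $\theta=1$, the threshold (12) is an absolute constant times $\eta$.

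We show that, for an absolute constant $\bar\epsilon>0$ and $4\eta\le\epsilon\le\bar\epsilon$, no state $\rho\in\mathfrak X$ satisfies $\mathcal G_\epsilon\rho=0$.

Put $g=q+\epsilon k$. The jump operator is $L=g+ip$, and the dual generator $\mathcal L$ acts by
$$\mathcal Lf(q)=\tfrac12f''+((\eta-1)q-g)f',\qquad\mathcal Lp=(1-\eta)p-\tfrac12\{p,g'\}.$$
The product rule $\mathcal L(ab)=\mathcal L(a)b+a\mathcal L(b)+[L^\dagger,a][b,L]$ gives
$$\mathcal L(pfp)=p\big(\mathcal Lf-2(\eta+\epsilon k')f\big)p+fg'^2+(f'g')'+\tfrac12(fg'')' .$$
Choose $f=1-\epsilon q^2$ and $4\eta\le\epsilon\le1/4$. Since $-2k'\ge2-3q^2$ and $qk+q^2k'\ge-1$, the function between the two factors $p$ equals
$$\epsilon(4q^2-1-2k')-2\eta+2\epsilon^2(qk+q^2k')\ge\epsilon-2\eta-2\epsilon^2\ge0 .$$
The remaining terms are at least $1-c\epsilon(1+q^2)$, with $c$ absolute. Also $\mathcal Lq^2\le1-2q^2$. A stationary state $\rho\in\mathfrak X$ would therefore satisfy $\operatorname{Tr}(\rho q^2)\le1/2$ and
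$$0=\operatorname{Tr}(\rho\mathcal L(pfp))\ge1-3c\epsilon/2,$$
which is false for small $\epsilon$. Hence the linear dependence of (12) on $\lambda$ cannot be improved as $\lambda\to0$. $\blacktriangle$

**Example 3 (integrability does not ensure existence).** Take $R=0$, $MX=(q,0,p,0)^{\rm T}$ and $\tilde h=(0,k(q),0,0)^{\rm T}$, where
$$k(q)=\chi(q)\sum_{j\ge1}j^{-2}\cos(e^{j^4}q).$$
Here $\chi\in C_c^\infty$ is nonzero, real and even, with nonnegative Fourier transform. Then $\hat k\in L^1$, as required in [23], but $\int|\hat k(w)|^2\ln(2+|w|)dw=\infty$. By Plancherel's theorem,
$$\int_0^a\|k(\cdot+z)-k\|_2^2\,\frac{dz}z=\infty\qquad\text{for every }a>0.\tag{22}$$

We have $A=-I_2$, $\mathcal P_1=0$ and $\mathcal P_2=-\frac12[k,[k,\cdot]]$. Thus $T_t^\epsilon$ is a bounded perturbation of $T_t$. Let $\xi$ have a $C_c^\infty$ kernel, and let $\xi_\sigma(\cdot,\cdot)$ be the kernel of $T_\sigma^\epsilon\xi$. Fix $z\ne0$ and $t>0$, and put
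$$z_\sigma=ze^{\sigma-t},\qquad\psi_\sigma(q)=\xi_\sigma(q+z_\sigma/2,\,q-z_\sigma/2).$$
By (4) and the Dyson series, $\psi$ is the mild solution of
$$\partial_\sigma\psi=\tfrac12\psi''+(q\psi)'-(\tfrac12z_\sigma^2+U_\sigma)\psi,\qquad U_\sigma=\tfrac12\epsilon^2\big(k(q+\tfrac{z_\sigma}2)-k(q-\tfrac{z_\sigma}2)\big)^2 .$$

On $L^2(e^{q^2}dq)$, the operator $\psi\mapsto-\frac12\psi''-(q\psi)'$ is self-adjoint and nonnegative, with ground state $e^{-q^2}$ and gap $1$. Splitting a vector into its ground-state component and the remainder shows that adding a bounded potential $U\ge0$ raises the bottom of the spectrum to at least $c\int Ue^{-q^2}dq$. The constant $c>0$ depends only on an upper bound for $U$. Hence
$$\|\psi_t\|\le\|\psi_0\|\exp\Big(-c\int_0^t\!\!\int U_\sigma e^{-q^2}dq\,d\sigma\Big).$$
The norms $\|\psi_0\|$ are bounded uniformly in $t$, and $k$ has compact support. By (22), $\|\psi_t\|\to0$ as $t\to\infty$ whenever $\epsilon\ne0$.

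This norm dominates the $L^1$ norm, so $\Phi_{T_t^\epsilon\xi}(u)\to0$ whenever $u_2\ne0$. By density, the same holds for every $\xi\in\mathfrak T$. An invariant state would have a continuous QCF which equals $1$ at the origin and vanishes off a line. Therefore no invariant state exists for any $\epsilon\neq0$, although the first-order correction of [23] is zero. $\blacktriangle$

## 10. Conclusion

For stable oscillators whose Weyl variations have an exponential moment, the first-order correction of [23] begins a series which converges in trace norm for small $\epsilon$. Its meromorphic continuation gives an invariant state for all real $|\epsilon|<\epsilon_\infty$, unique outside a discrete set. The exponential moment, the exceptional set and, for $d<n$, a finite threshold are all needed in general. For small variations of the Hamiltonian alone, boundedness is enough. We have not determined the weakest decay of $\Upsilon$ under which the invariant state is merely differentiable in $\epsilon$.

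## References

1. A. Arnold, F. Fagnola, L. Neumann, Quantum Fokker–Planck models: the Lindblad and Wigner approaches, arXiv:0806.2984.
2. A. Arnold, I. M. Gamba, M. P. Gualdani, S. Mischler, C. Mouhot, C. Sparber, The Wigner–Fokker–Planck equation: stationary states and large-time behavior, arXiv:1010.2791.
3. S. Becker, C. Rouzé, R. Salzmann, Quantum Gibbs sampling in infinite dimensions: generation, mixing times and circuit implementation, arXiv:2604.01192.
4. A. M. Chebotarev, F. Fagnola, Sufficient conditions for conservativity of minimal quantum dynamical semigroups, *J. Funct. Anal.* 153 (1998), 382–404.
5. E. B. Davies, Quantum dynamical semigroups and the neutron diffusion equation, *Rep. Math. Phys.* 11 (1977), 169–188.
6. F. Fagnola, F. Girotti, Irreducibility and regularisation properties of Gaussian quantum Markov semigroups, arXiv:2609.01547.
7. F. Fagnola, Z. Li, Trace-class spectra of irreducible Gaussian quantum Markov semigroups, arXiv:2609.06957.
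8. P. Gondolf, T. Möbus, C. Rouzé, Energy preserving evolutions over Bosonic systems, arXiv:2307.13801.
9. G. H. Hardy, *Divergent Series*, Clarendon Press, 1949.
10. R. L. Hudson, K. R. Parthasarathy, Quantum Ito's formula and stochastic evolutions, *Commun. Math. Phys.* 93 (1984), 301–323.
11. T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed., Springer, 1976.
12. M. Keyl, J. Kiukas, R. F. Werner, Schwartz operators, *Rev. Math. Phys.* 28 (2016), 1630001.
13. H. C. F. Lemos, T. Prosen, Convergence radius of perturbative Lindblad driven non-equilibrium steady states, arXiv:1702.02913.
14. P. Linck, Uniformly convergent perturbation theory for open quantum systems at, near, and away from exceptional points, arXiv:2611.23604.
15. H. Maassen, Return to thermal equilibrium by the solution of a quantum Langevin equation, *J. Stat. Phys.* 34 (1984), 239–262.
16. H. Maassen, D. Botvich, A Galton–Watson estimate for Dyson series, arXiv:2607.03235.
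17. L. V. Ovsyannikov, A singular operator in a scale of Banach spaces, *Soviet Math. Dokl.* 6 (1965), 1025–1028.
18. M. Reed, B. Simon, *Methods of Modern Mathematical Physics II*, Academic Press, 1975.
19. T. I. Seidman, How violent are fast controls?, *Math. Control Signals Systems* 1 (1988), 89–95.
20. A. Kh. Sichani, I. G. Vladimirov, I. R. Petersen, Robust mean square stability of open quantum stochastic systems with Hamiltonian perturbations in a Weyl quantization form, arXiv:1503.02122.
21. S. Steinberg, Meromorphic families of compact operators, *Arch. Rational Mech. Anal.* 31 (1968), 372–379.
22. I. G. Vladimirov, Evolution of quasi-characteristic functions in quantum stochastic systems with Weyl quantization of energy operators, arXiv:1512.08751.
23. I. G. Vladimirov, I. R. Petersen, M. R. James, Invariant states of linear quantum stochastic systems under Weyl perturbations of the Hamiltonian and coupling operators, arXiv:1711.03503.
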